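\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\begin{document}
\title{Data Processing for H\"{o}lder Divergence and Functional Density Power Divergence: Characterization and Extremality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Data Processing for H\"{o}lder Divergence and FDPD}
\institute{}
\maketitle

\begin{abstract}
We determine which H\"{o}lder divergences, functional density power divergences (FDPDs), and $\xi$-H\"{o}lder divergences never increase when the same noise is added to both arguments.
First, we consider any divergence between nonnegative functions that depends continuously on the three density power integrals.
We prove that monotonicity under one nondegenerate noise distribution forces $\gamma\leq1$ and implies monotonicity under every positive contraction of $L^{1+\gamma}$.
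Next, we prove that, for $\gamma\leq1$, a H\"{o}lder divergence is monotone exactly when its generating function is locally Lipschitz and all its tangent lines lie above the pseudo-spherical generator.
The pseudo-spherical $\gamma$-divergence and the density power divergence are then the smallest and the largest monotone H\"{o}lder divergences.
An FDPD is monotone exactly when $\log\varphi'(e^t)$ is nondecreasing and convex.
The scores of Jones et al.\ that lie strictly between the two classical scores have no equivalent form with a monotone divergence, although both endpoints do.
Finally, we give exact criteria for the $\xi$-H\"{o}lder divergence and for generalized alpha-beta divergences with $\alpha,\beta>0$ and $\alpha+\beta>1$.
\end{abstract}

\section{Introduction}
The density power divergence (DPD) \cite{Basu} and the $\gamma$-divergence \cite{FE,JHHB} are standard criteria for robust estimation.
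Both compare a data density $g$ with a model density $f$ through the integrals of $g^{1+\gamma}$, $gf^\gamma$, and $f^{1+\gamma}$, where $\gamma>0$ is a tuning parameter.

Several families with functional degrees of freedom are built from the same integrals.
Kanamori and Fujisawa \cite{KF14} obtained the H\"{o}lder divergence from affine invariance.
Ray et al.\ \cite{Ray} obtained the functional density power divergence (FDPD) by transforming each integral.
Kobayashi introduced the norm-based Bregman density power divergence (NB-DPD) in \cite{KobNB}.
In \cite{Kob}, he identified the JHHB family \cite{JHHB} as the intersection of the H\"{o}lder divergence and the FDPD, and proposed the $\xi$-H\"{o}lder divergence as a common generalization.
The conditions on the free functions in these families serve to make the divergence nonnegative, and they leave much freedom.
For example, the generating function of a H\"{o}lder divergence has a lower bound, which gives the pseudo-spherical (PS) $\gamma$-divergence, but it has no upper bound.

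A second natural requirement is that adding the same independent noise to two distributions should not move them further apart.
This is a restricted data processing inequality.
The unrestricted inequality is too much to ask here, because a change of units multiplies a H\"{o}lder divergence by an arbitrary factor; see \cite{Jiao} for the corresponding obstruction for Bregman divergences.
The closest positive results concern the DPD.
Its integrand is jointly convex exactly when $\gamma\leq1$ \cite{BB}, and joint convexity gives monotonicity under averaging, also for matrices \cite{PV}.
The same threshold occurs in the excess H\"{o}lder inequality of Pinelis \cite{Pinelis}.
However, we know of no characterization for the families with functional degrees of freedom.
Joint convexity of the divergence does not provide one: the PS divergence vanishes precisely on the nonconvex set of proportional pairs, and yet it is monotone for $\gamma\leq1$.

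In this study, we characterize the monotone members of all these families (Table~\ref{tab:summary}).
First, we reduce monotonicity to an order condition on a function of three real variables, and we show that a single noise distribution already forces this condition.
Second, we solve the condition for the H\"{o}lder divergence and the FDPD, without assuming differentiability, and apply the solutions to their intersection.
Monotonicity supplies the missing upper bound on the H\"{o}lder generating function, and this bound is exactly the DPD.
Finally, we treat the $\xi$-H\"{o}lder divergence and divergences of alpha-beta type.
The proofs are given in the appendix.

\begin{table}[tb]
\centering
\caption{Conditions on the generating functions. Monotonicity also requires $\gamma\leq1$.}
\label{tab:summary}
\begin{tabular}{l@{\quad}p{4.5cm}@{\quad}p{5cm}}
\hline
Family & Defining condition & Monotonicity (this study)\\
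\hline
H\"{o}lder & $\eta$ lies above $\eta_{\rm PS}$ & every tangent of $\eta$ lies above $\eta_{\rm PS}$\\
FDPD & $\varphi(e^t)$ increasing, convex & $\log\varphi'(e^t)$ nondecreasing, convex\\
NB-DPD & $\phi$ increasing, convex & multiples of the DPD only\\
\hline
\end{tabular}
\end{table}

\section{Notation and definitions}
Let $\gamma>0$ and $p=1+\gamma$.
We write $\langle f\rangle$ for the integral of $f$ with respect to the Lebesgue measure $\nu$ on $\mathbb{R}^d$, where $d\geq1$.
Let $\mathcal{F}_\gamma$ be the set of nonzero nonnegative functions in $L^p(\mathbb{R}^d)$, and let $\mathcal{P}_\gamma$ be its subset of probability densities.
For $g,f\in\mathcal{F}_\gamma$, put
\[
I(g,f)=\left(\langle g^p\rangle,\langle gf^\gamma\rangle,\langle f^p\rangle\right).
\]
By H\"{o}lder's inequality, $I$ takes values in the convex cone
\[
C=\{(x,y,z)\mid x>0,\ z>0,\ 0\leq y\leq x^{1/p}z^{\gamma/p}\}.
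\]
Multiples of the indicators of two unit cubes attain every point of $C$.
We denote the interior of $C$ by $C^\circ$.

\begin{definition}[Density-power-based divergence]\label{def:div}
A density-power-based divergence is a functional $D=F\circ I$ such that $F:C\to[0,\infty]$ is continuous, $F(x,x,x)=0$ for all $x>0$, and $D(g,f)>0$ for distinct $g,f\in\mathcal{P}_\gamma$.
\end{definition}

A bounded linear operator $K$ on $L^p$ is positive if it preserves nonnegativity, and it is a contraction if $\|K\|\leq1$.
Positive contractions include convolution with a probability measure, histogram binning, and all Markov kernels that preserve $\nu$.

\begin{definition}[Monotonicity]
The divergence $D$ is monotone if
\[
D(Kg,Kf)\leq D(g,f)
\]
for every positive contraction $K$ of $L^p$ and all $g,f\in\mathcal{F}_\gamma$ with $Kg\neq0$ and $Kf\neq0$.
\end{definition}

A score $S$ induces the divergence $S(g,f)-S(g,g)$.
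Following \cite{KF14}, we call $S$ and $\tau\circ S$ equivalent if $\tau$ is strictly increasing; here $\tau$ is also taken to be continuous.
Equivalent scores give the same estimator but different divergences, so monotonicity can depend on the choice of $\tau$.

\section{Related divergences}
We describe each family by its function $F$, omitting positive constant factors.
Each family satisfies Definition~\ref{def:div} \cite{KF14,KobNB,Kob,Ray}.

\subsection{H\"{o}lder divergence}
Let $\eta:[0,\infty)\to\mathbb{R}$ satisfy $\eta(1)=-1$ and $\eta(r)\geq-r^p$.
We assume throughout that $\eta$ is continuous.
The H\"{o}lder divergence $D_\eta$ \cite{KF14} is given by
\[
F(x,y,z)=x+z\,\eta(y/z).
\]
The choices $\eta_{\rm DP}(r)=\gamma-pr$ and $\eta_{\rm PS}(r)=-r^p$ give the DPD $D_{\rm DP}$ and the PS divergence $D_{\rm PS}$.

\subsection{Functional density power divergence}
Let $\varphi(e^t)$ be real-valued, strictly increasing, and convex in $t\in\mathbb{R}$, and put $\varphi(0)=\varphi(0+)\geq-\infty$.
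The FDPD $D_\varphi$ \cite{Ray} is given by
\[
F(x,y,z)=\varphi(x)-p\varphi(y)+\gamma\varphi(z).
\]
The JHHB family \cite{JHHB} has $\varphi(z)=z^\zeta$ for $\zeta>0$, with score $S_\zeta(y,z)=\gamma z^\zeta-py^\zeta$, and $\varphi(z)=\log z$ for $\zeta=0$.
We call this its FDPD form.
By \cite[Theorem~2]{Kob}, it has an equivalent H\"{o}lder form, generated by $\eta_0=\eta_{\rm PS}$ and
\[
\eta_\zeta(r)=\mathrm{sign}(\gamma-pr^\zeta)\,|\gamma-pr^\zeta|^{1/\zeta}\qquad(\zeta>0).
\]

\subsection{$\xi$-H\"{o}lder divergence and NB-DPD}
Let $\log\xi(e^t)$ be real-valued, strictly increasing, and convex, and put $\xi(0)=\xi(0+)$.
With $\eta$ as above, the $\xi$-H\"{o}lder divergence $D_{\eta,\xi}$ \cite{Kob} is given by
\[
F(x,y,z)=\xi(x)+\xi(z)\,\eta\!\left(\frac{\xi(y)}{\xi(z)}\right).
\]
For a differentiable, strictly increasing, convex function $\phi$, put $\theta(x)=\phi(x^{1/p})$.
The NB-DPD \cite{KobNB} is given by $F(x,y,z)=\theta(x)-\theta(z)-p\theta'(z)(y-z)$.

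\section{Characterization of monotonicity}
We define two cones in $\mathbb{R}^3$:
\begin{align*}
\mathcal{H}&=\{(x,y,z)\mid x,z\geq0,\ y\leq x^{1/p}z^{\gamma/p}\},\\
\mathcal{T}&=\{(a,b,c)\mid a,c\geq0,\ b\leq0,\ (|b|/p)^p\leq a(c/\gamma)^\gamma\}.
\end{align*}
In the \emph{quadratic case} $\gamma=1$, we replace $y$ by $|y|$ in the inequality defining $\mathcal{H}$, and we omit the condition $b\leq0$ from $\mathcal{T}$.
For a probability measure $\mu$ on $\mathbb{R}^d$ and $\sigma>0$, let $\mu_\sigma$ be the law of $\sigma\bm{N}$, where $\bm{N}\sim\mu$.

\begin{theorem}\label{thm:main}
Let $D=F\circ I$ be a density-power-based divergence, and fix a probability measure $\mu$ that is not a point mass.
The following are equivalent.
\begin{enumerate}
\item[(i)] $D$ is monotone.
\item[(ii)] $D(\mu*g,\mu*f)\leq D(g,f)$ for all $g,f\in\mathcal{F}_\gamma$.
\item[(iii)] $D(\mu_\sigma*g,\mu_\sigma*f)\leq D(g,f)$ for all $\sigma>0$ and all $g,f\in\mathcal{P}_\gamma$.
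\item[(iv)] $\gamma\leq1$, and $F(v+w)\geq F(v)$ whenever $w\in\mathcal{H}$ and $v,v+w\in C$.
\end{enumerate}
If $F$ is homogeneous of some degree, then $\sigma=1$ suffices in (iii).
If $\gamma\leq1$ and $F$ is locally Lipschitz on $C^\circ$, then (iv) is equivalent to
\begin{align}
\nabla F\in\mathcal{T}\quad\text{almost everywhere on }C^\circ,\label{eq:grad}
\end{align}
and in that case $\nabla F\in\mathcal{T}$ at every point of differentiability in $C^\circ$.
\end{theorem}

In particular, for $\gamma>1$, every density-power-based divergence is increased by some Gaussian noise on some pair of probability densities.

The sufficiency of (iv) rests on the fact that the amounts lost by the three integrals again satisfy H\"{o}lder's inequality.
That is, for $\gamma\leq1$ and every positive contraction $K$,
\begin{align}
I(g,f)-I(Kg,Kf)\in\mathcal{H}.\label{eq:excess}
\end{align}
Pinelis \cite{Pinelis} proved this H\"{o}lder inequality when $K$ is a multiple of an expectation, and showed that it fails for $\gamma>1$.
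The main content of Theorem~\ref{thm:main} is the converse: the losses caused by any one noise distribution generate the whole cone $\mathcal{H}$.

The next theorem shows that contractions are the right class of operators.
We say that $K$ preserves disjointness if $Kh_1\cdot Kh_2=0$ whenever $h_1,h_2\geq0$ and $h_1h_2=0$.
We use the formula for $D_{\rm DP}$ also when an argument is zero.

\begin{theorem}\label{thm:coef}
For every bounded positive operator $K$ on $L^p$,
\[
\sup_{\substack{g,f\in\mathcal{F}_\gamma\\ g\neq f}}\frac{D_{\rm DP}(Kg,Kf)}{D_{\rm DP}(g,f)}=
\begin{cases}
\|K\|^p,&\text{if $\gamma\leq1$ or $K$ preserves disjointness},\\
\infty,&\text{otherwise}.
\end{cases}
\]
\end{theorem}

\section{H\"{o}lder divergence, FDPD, and their intersection}
We extend $\eta_{\rm PS}$ to $s<0$ by $\eta_{\rm PS}(s)=0$, except in the quadratic case, where we put $\eta_{\rm PS}(s)=-s^2$.

\begin{definition}[Tangent condition]
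The function $\eta$ satisfies the tangent condition if it is locally Lipschitz on $(0,\infty)$ and, at every $r>0$ where it is differentiable,
\[
\eta(r)+\eta'(r)(s-r)\geq\eta_{\rm PS}(s)\qquad\text{for all }s\in\mathbb{R}.
\]
\end{definition}

\begin{theorem}\label{thm:holder}
Let $\gamma\leq1$.
The H\"{o}lder divergence $D_\eta$ is monotone if and only if $\eta$ satisfies the tangent condition.
Both $D_{\rm PS}$ and $D_{\rm DP}$ are monotone, and every monotone H\"{o}lder divergence satisfies
\[
D_{\rm PS}\leq D_\eta\leq D_{\rm DP}.
\]
In the quadratic case, the monotone members are exactly those with $\eta(r)=q(r)^2-r^2$, where $q$ is $1$-Lipschitz and $q(1)=0$.
\end{theorem}

The monotone class is infinite-dimensional.
For example, it contains
\[
\inf_{\lambda\in A}D_{\rm DP}(g,\lambda f)\qquad\text{for every set $A$ with $1\in A\subset(0,\infty)$}.
\]
Here a scale factor is fitted as in the enlarged models of \cite{KF15}.

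By homogeneity, a monotone H\"{o}lder divergence satisfies
\[
D_\eta(Kg,Kf)\leq\|K\|^pD_\eta(g,f)
\]
for every bounded positive operator $K$.
For the affine transformation $Kg(\bm{x})=|\det\bm{\Sigma}|\,g(\bm{\Sigma}\bm{x}+\bm{h})$, we have $\|K\|^p=|\det\bm{\Sigma}|^\gamma$.
Applying the inequality to $K$ and $K^{-1}$ recovers affine invariance as a case of equality.

\begin{theorem}\label{thm:fdpd}
Let $\gamma\leq1$.
The FDPD $D_\varphi$ is monotone if and only if $\varphi$ is continuously differentiable on $(0,\infty)$ and $t\mapsto\log\varphi'(e^t)$ is nondecreasing and convex.
\end{theorem}

Apart from strictness, monotonicity thus asks of $\log\varphi'$ what the definition of the FDPD asks of $\varphi$.
The condition holds for every nonconstant entire power series with nonnegative coefficients.
It fails for the logarithmic $\gamma$-divergence and for the bridge divergences \cite{Bridge}, which have $\varphi(z)=\log(\lambda+z)$.

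We now apply these criteria to the JHHB family and to the NB-DPD.

\begin{theorem}\label{thm:inter}
Let $\gamma\leq1$.
\begin{enumerate}
\item[(a)] The FDPD form of the JHHB divergence is monotone if and only if $\zeta\geq1$.
Its H\"{o}lder form is monotone if and only if $\zeta\in\{0,1\}$.
Hence only the DPD is monotone in both forms.
\item[(b)] For $0<\zeta<1$, no score equivalent to $S_\zeta$ induces a monotone divergence.
\item[(c)] An NB-DPD is monotone if and only if it is a positive multiple of the DPD.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:trunc}
The obstruction in (b) comes from pairs with little overlap.
The truncated function $\min\{\eta_\zeta,0\}$ satisfies the tangent condition for $0<\zeta<1$.
It gives the same estimate as $S_\zeta$ whenever the minimum score is negative.
\end{remark}

\section{Generalization to $\xi$-H\"{o}lder and alpha-beta divergences}
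For $\eta$ satisfying the tangent condition, define
\[
\Gamma_\eta(r)=\frac{(|\eta'(r)|/p)^p}{\big((\eta(r)-r\eta'(r))/\gamma\big)^\gamma}\in[0,1]
\]
at each point of differentiability, with $0/0=0$.
Both $\eta_{\rm PS}$ and $\eta_{\rm DP}$ have $\Gamma_\eta\equiv1$.
One might expect a rapidly growing $\xi$ to compensate for an $\eta$ that violates the tangent condition.
The following theorem shows that this is impossible.

\begin{theorem}\label{thm:xi}
Let $\gamma\leq1$.
The $\xi$-H\"{o}lder divergence $D_{\eta,\xi}$ is monotone if and only if $\eta$ satisfies the tangent condition and
\begin{align}
\Gamma_\eta\!\left(\frac{\xi(y)}{\xi(z)}\right)\xi'(y)^p\leq\xi'(x)\,\xi'(z)^\gamma
\quad\text{for almost every }(x,y,z)\in C.\label{eq:xi}
\end{align}
In that case $\xi$ is convex, and
\begin{align}
-\frac{\xi(y)^p}{\xi(z)^\gamma}\leq\xi(z)\,\eta\!\left(\frac{\xi(y)}{\xi(z)}\right)\leq\gamma\xi(z)-p\xi(y).\label{eq:sandwich}
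\end{align}
Condition \eqref{eq:xi} holds if $\xi\in C^1(0,\infty)$ and $\log\xi'(e^t)$ is nondecreasing and convex.
For $\eta=\eta_{\rm PS}$ and for $\eta=\eta_{\rm DP}$, this condition on $\xi$ is also necessary.
\end{theorem}

The outer terms of \eqref{eq:sandwich} are the two scores compared in \cite[Theorem~3]{Kob}.
They therefore enclose every score with the same $\xi$ whose divergence is monotone.

\begin{remark}\label{rem:xi}
For intermediate $\eta$, the convexity of $\log\xi'(e^t)$ need not be necessary.
Appendix~\ref{app:xi} gives an example.
\end{remark}

Finally, let $\alpha,\beta>0$, $m=\alpha+\beta>1$, and $\gamma=\beta/\alpha$.
A density-power-based divergence $D$ with parameter $\gamma$ yields the divergence
\begin{align}
D(g^\alpha,f^\alpha)=F\left(\langle g^m\rangle,\langle g^\alpha f^\beta\rangle,\langle f^m\rangle\right)\label{eq:ab}
\end{align}
between nonzero nonnegative functions in $L^m$.

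\begin{theorem}\label{thm:ab}
Theorems \ref{thm:main} and \ref{thm:holder}--\ref{thm:xi} hold for \eqref{eq:ab} after three changes: the space $L^p$ is replaced by $L^m$, the condition $\gamma\leq1$ is replaced by $\max\{\alpha,\beta\}\leq1$, and the quadratic case means $\alpha=\beta=1$.
\end{theorem}

For $D=D_\varphi$, the divergence \eqref{eq:ab} is a multiple of the generalized alpha-beta divergence of Roy et al.\ \cite{Roy}, who characterized its nonnegativity.
In the present range of parameters, it is monotone exactly when $\alpha,\beta\leq1$ and $\varphi$ satisfies the condition of Theorem~\ref{thm:fdpd}.

\section{Conclusion and future directions}
We characterized the density-power-based divergences that do not increase under noise.
This requirement restricts the power to $\gamma\leq1$, and it singles out the PS divergence and the DPD as the least and greatest H\"{o}lder divergences.
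It also gives exact conditions on the generating functions of the FDPD and the $\xi$-H\"{o}lder divergence.
Our sufficiency proof works on any measure space, whereas our necessity proof uses translations and dilations of $\mathbb{R}^d$.
The exact conditions for probability distributions on a fixed finite alphabet remain to be found, as do those for negative powers.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We work in the setting of \eqref{eq:ab}; Theorem~\ref{thm:main} is the case $\alpha=1$, $\beta=\gamma$.
Note that $m=p\alpha$.
For a pair $u=(g,f)$ of nonnegative functions in $L^m$, put
\[
\Phi(s,t)=(s^m,s^\alpha t^\beta,t^m),\qquad I(u)=\langle\Phi(u)\rangle,\qquad D(u)=F(I(u)).
\]
Operators act on pairs componentwise.
The map $I$ is uniformly continuous on bounded sets, by H\"{o}lder's inequality and the same property of the power maps $g\mapsto g^\alpha\in L^{m/\alpha}$ and $f\mapsto f^\beta\in L^{m/\beta}$.

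For $\ell=(a,b,c)$, put $P_\ell=\ell\cdot\Phi$.
Let $\mathcal{Q}$ be the closed convex cone of all $\ell$ for which $P_\ell$ is convex on $(0,\infty)^2$.
For $A\subset\mathbb{R}^3$, write $A^*=\{w\mid\ell\cdot w\geq0\text{ for all }\ell\in A\}$.

\begin{lemma}\label{lem:cone}
Every $\ell\in\mathcal{Q}$ satisfies $P_\ell\geq0$.
If $\max\{\alpha,\beta\}\leq1$, then $\mathcal{Q}=\mathcal{T}$ and $\mathcal{Q}^*=\mathcal{H}$.
Otherwise, $(0,1,0)\in\mathcal{Q}^*$.
\end{lemma}
\begin{proof}
Let $\ell\in\mathcal{Q}$.
Because $m>1$, convexity along rays gives $P_\ell\geq0$.
Moreover,
\[
\partial_t^2P_\ell=b\beta(\beta-1)s^\alpha t^{\beta-2}+cm(m-1)t^{m-2}\geq0.
\]
Letting $s\to\infty$ gives $b(\beta-1)\geq0$, and symmetrically $b(\alpha-1)\geq0$.
This proves the last assertion.
For $\alpha=\beta=1$, the second assertion is the description of the positive semidefinite $2\times2$ matrices and their self-duality.

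In the remaining case, $\alpha,\beta\leq1$ and $b\leq0$.
The inequality $P_\ell\geq0$ means that $ar^p+br+c\geq0$ for all $r>0$.
Minimizing over $r$ shows that, for $b\leq0$, this is equivalent to $\ell\in\mathcal{T}$.
Thus $\mathcal{Q}\subset\mathcal{T}$.

The cone $\mathcal{T}$ is generated by $(0,0,1)$ and the vectors $\ell_\lambda=(1,-p\lambda^\gamma,\gamma\lambda^p)$, $\lambda\geq0$.
Put $B=P_{\ell_1}$.
Because $P_{\ell_\lambda}(s,t)=B(s,\lambda^{1/\alpha}t)$, the reverse inclusion follows if $B$ is convex.
We have
\[
B_{ss}=ms^{\alpha-2}t^\beta A_1,\qquad B_{tt}=\gamma ms^\alpha t^{\beta-2}A_2,\qquad B_{st}=-m\beta s^{\alpha-1}t^{\beta-1},
\]
where the weighted arithmetic--geometric mean inequality gives
\begin{align*}
A_1&=(m-1)(s/t)^\beta+1-\alpha\geq\beta(s/t)^{m-1},\\
A_2&=(m-1)(t/s)^\alpha+1-\beta\geq\alpha(t/s)^{m-1}.
\end{align*}
Hence $B_{ss}>0$ and, because $\gamma\alpha=\beta$, also $B_{ss}B_{tt}\geq B_{st}^2$.

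Finally, $(x,y,z)\in\mathcal{T}^*$ means that $z\geq0$ and $x-p\lambda^\gamma y+\gamma\lambda^pz\geq0$ for all $\lambda\geq0$.
Optimizing over $\lambda$ gives $\mathcal{T}^*=\mathcal{H}$.
\qed
\end{proof}

\begin{lemma}\label{lem:K}
Let $K$ be a bounded positive operator on $L^m$, and let $\ell\in\mathcal{Q}$.
Then $\ell\cdot I(Ku)\leq\|K\|^m\,\ell\cdot I(u)$.
\end{lemma}
\begin{proof}
We use a standard argument for positive operators on Banach lattices; cf.\ \cite[Sect.~1.d]{LT}.
On $[0,\infty)^2$, the function $N=P_\ell^{1/m}$ is continuous, nonnegative, and homogeneous of degree one, and its sublevel sets are convex.
It is therefore convex, and it is the supremum of countably many linear forms $L_j$.
By positivity, $L_j(Ku)=K(L_j(u))\leq K(N(u))$ almost everywhere.
Thus $0\leq N(Ku)\leq K(N(u))$, and taking $L^m$ norms proves the claim.
\qed
\end{proof}

\begin{lemma}\label{lem:nec}
If (ii) holds, then $F(v+w)\geq F(v)$ whenever $w\in\mathcal{Q}^*$ and $v,v+w\in C$.
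\end{lemma}
\begin{proof}
We consider a joint range, as is done for $f$-divergences in \cite{HV}.
Let $\mathcal{R}\subset\mathbb{R}^6$ be the closure of the set of all $(I(u),I(\mu*u))$.
By (ii) and continuity,
\begin{align}
F(v')\leq F(v)\qquad\text{for }(v,v')\in\mathcal{R}\cap(C^\circ\times C^\circ).\label{eq:R}
\end{align}

\emph{Step 1: $\mathcal{R}$ is a convex cone.}
Multiplying $u$ by $\lambda>0$ multiplies both triples by $\lambda^m$.
Moreover, $I(u+\tilde u(\cdot-\bm{h}))\to I(u)+I(\tilde u)$ as $|\bm{h}|\to\infty$.
This is clear for compact supports, and it follows in general by uniform continuity.
Because convolution commutes with translation, $\mathcal{R}$ is closed under addition.

\emph{Step 2: $(v,v)\in\mathcal{R}$ for all $v\in C$.}
Choose $u$ with $I(u)=v$, and put $u^{[\sigma]}=\sigma^{-d/m}u(\cdot/\sigma)$.
Then $I(u^{[\sigma]})=v$.
As $\sigma\to\infty$, we have $\mu_{1/\sigma}*u\to u$ in $L^m$, and hence $I(\mu*u^{[\sigma]})=I(\mu_{1/\sigma}*u)\to v$.

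\emph{Step 3: plane waves.}
Because $\mu$ is not a point mass, there exists $\bm{\omega}\neq\bm{0}$ such that $\int e^{-i\bm{\omega}\cdot\bm{h}}\,d\mu(\bm{h})=\rho e^{i\vartheta}$ with $0\leq\rho<1$.
Fix $u_0\in(0,\infty)^2$ and $u_1\in\mathbb{R}^2$.
For small $\varepsilon>0$, the pair $U(\bm{x})=u_0+\varepsilon u_1\cos(\bm{\omega}\cdot\bm{x})$ is positive, and
\[
(\mu*U)(\bm{x})=u_0+\rho\varepsilon u_1\cos(\bm{\omega}\cdot\bm{x}+\vartheta).
\]
Put $Q_n=[0,n]^d$ and $U_n=n^{-d/m}U1_{Q_n}$.
By Minkowski's inequality,
\[
\big\|\mu*U_n-n^{-d/m}(\mu*U)1_{Q_n}\big\|_m
\leq\|U\|_\infty\int\left(\frac{\nu(Q_n\triangle(Q_n+\bm{h}))}{n^d}\right)^{1/m}d\mu(\bm{h}),
\]
and the right-hand side tends to zero by dominated convergence.
The mean over $Q_n$ of a continuous periodic function of $\bm{\omega}\cdot\bm{x}$ tends to its mean over one period.
Therefore $(M(\varepsilon),M(\rho\varepsilon))\in\mathcal{R}$, where
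\begin{align}
M(\varepsilon)=\frac{1}{2\pi}\int_0^{2\pi}\Phi(u_0+\varepsilon u_1\cos t)\,dt
=\Phi(u_0)+\frac{\varepsilon^2}{4}\Phi''(u_0)[u_1,u_1]+o(\varepsilon^2).\label{eq:M}
\end{align}

\emph{Step 4: directions of increase.}
Let $W$ be the set of all $w$ such that $F(v+\lambda w)\geq F(v)$ whenever $\lambda>0$ and $v,v+\lambda w\in C^\circ$.
It is a cone, and it is closed by continuity.
It is also closed under addition.
Indeed, a segment in $C^\circ$ with direction $w_1+w_2$ can be replaced by a path in $C^\circ$ made of short steps in the directions $w_1$ and $w_2$.

We claim that $w=a-a'\in W$ for every $(a,a')\in\mathcal{R}$.
Let $v,v+\lambda w\in C^\circ$, and put $\delta=\lambda/n$ and $v_j=v+j\delta w$ for $0\leq j\leq n$.
For large $n$, all the points $v_j-\delta a'$ lie in $C^\circ$.
By Steps 1 and 2,
\[
(v_{j+1},v_j)=(v_j-\delta a',v_j-\delta a')+\delta(a,a')\in\mathcal{R}.
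\]
Hence \eqref{eq:R} gives $F(v_{j+1})\geq F(v_j)$ for every $j<n$, which proves the claim.

In particular, $\varepsilon^{-2}(M(\varepsilon)-M(\rho\varepsilon))\in W$.
Because $\rho<1$, \eqref{eq:M} gives $\Phi''(u_0)[u_1,u_1]\in W$ for all $u_0$ and $u_1$.
Thus $W^*\subset\mathcal{Q}$, and the bipolar theorem yields $\mathcal{Q}^*\subset W^{**}=W$.
This proves the lemma for $v,v+w\in C^\circ$.
For boundary points, add $\varepsilon v_0$ to both points, where $v_0\in C^\circ$, and let $\varepsilon\to0$.
\qed
\end{proof}

We now prove the theorem.
The implication (i)$\Rightarrow$(iii) is immediate.

Assume (iii), and let $u$ be bounded and compactly supported, with nonzero components.
The masses of the components of $u^{[\sigma]}$ are proportional to $\sigma^{d(1-1/m)}$, so both are below one for small $\sigma$.
Complete each component to a probability density by spreading the missing mass uniformly over $Q_n$.
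The added functions tend to zero in $L^m$ as $n\to\infty$.
Therefore,
\[
D(\mu*u)=D(\mu_\sigma*u^{[\sigma]})\leq D(u^{[\sigma]})=D(u),
\]
and (ii) follows by density.
If $F$ is homogeneous, we may use a small multiple of $u$ in place of $u^{[\sigma]}$, so only $\sigma=1$ is needed.

Assume (ii).
If $\max\{\alpha,\beta\}>1$, then Lemmas \ref{lem:cone} and \ref{lem:nec} give $F(1,0,1)\leq F(1,1,1)=0$.
This contradicts Definition~\ref{def:div} for the uniform densities on two disjoint unit cubes.
Hence $\max\{\alpha,\beta\}\leq1$, and the same lemmas give (iv).

Assume (iv).
Lemmas \ref{lem:cone} and \ref{lem:K} give \eqref{eq:excess} for every positive contraction, and (i) follows.

Finally, (iv) implies $\nabla F\in\mathcal{H}^*=\mathcal{T}$ at every point of differentiability.
Conversely, let $F$ be locally Lipschitz and satisfy \eqref{eq:grad}.
Near any compact segment in $C^\circ$, the mollifications of $F$ have gradients in $\mathcal{T}$, so they are nondecreasing in the directions of $\mathcal{H}$.
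This property passes to $F$ on $C^\circ$, and then to $C$ as in Step 4.
\qed

\section{Proof of Theorem \ref{thm:coef}}
We have $D_{\rm DP}(g,f)=\langle B(g,f)\rangle$ with $B(s,t)=s^p-pst^\gamma+\gamma t^p$.
For $f=2g$, the ratio equals $\|Kg\|_p^p/\|g\|_p^p$.
The norm of a positive operator is determined by nonnegative functions, so the supremum is at least $\|K\|^p$.
For $\gamma\leq1$, Lemma~\ref{lem:K} gives the reverse inequality.

Let $K$ preserve disjointness, and let $g=\sum_is_i1_{A_i}$ and $f=\sum_it_i1_{A_i}$ be simple functions with disjoint sets $A_i$ of finite measure.
Then
\[
D_{\rm DP}(Kg,Kf)=\sum_iB(s_i,t_i)\|K1_{A_i}\|_p^p\leq\|K\|^pD_{\rm DP}(g,f).
\]
The general case follows by density.

Otherwise, $\gamma>1$ and there exist $h_1,h_2\geq0$ with $h_1h_2=0$ and $Kh_1\cdot Kh_2\neq0$.
For $g=h_1+\varepsilon h_2$ and $f=h_1$, we have $D_{\rm DP}(g,f)=\varepsilon^p\langle h_2^p\rangle$.
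Taylor's formula gives
\[
D_{\rm DP}(Kg,Kf)\geq\frac{p\gamma}{2}\,\varepsilon^2\left\langle(Kh_1)^{\gamma-1}(Kh_2)^2\right\rangle.
\]
The integral is positive and $p>2$, so the ratio diverges as $\varepsilon\to0$.
\qed

\section{Proof of Theorem \ref{thm:holder}}\label{app:holder}
We first prove a regularity result for general $\xi$.
A strictly increasing convex function on $\mathbb{R}$ is unbounded above, and its one-sided derivatives are positive and nondecreasing.
Hence $\xi$ is unbounded, locally bi-Lipschitz on $(0,\infty)$, and differentiable outside a countable set.

\begin{lemma}\label{lem:lip}
If $D_{\eta,\xi}$ is monotone, then $\eta$ is locally Lipschitz on $(0,\infty)$.
\end{lemma}
\begin{proof}
Fix $J=[r_0,r_1]\subset(0,\infty)$ and $z>0$ with $r_0\xi(z)>\xi(0)$.
For distinct $r,\tilde r\in J$, define $y,\tilde z,\tilde y$ by
\[
\xi(y)=r\xi(z),\qquad\xi(\tilde z)=\xi(z)\left(1+\frac{|r-\tilde r|}{r_0}\right),\qquad\xi(\tilde y)=\tilde r\xi(\tilde z).
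\]
These points stay in a compact subset of $(0,\infty)$, and $\tilde y\geq y$.
Uniformly in $r$ and $\tilde r$, the number $h=\tilde z-z$ is comparable to $|r-\tilde r|$, and $\tilde y-y\leq Lh$ for a constant $L$.

Fix $x$ so large that $(x,y,z)\in C$ for all $r\in J$.
The increment $(L^ph,\tilde y-y,h)$ lies in $C\subset\mathcal{H}$, so Theorem~\ref{thm:main}(iv) gives
\[
\xi(\tilde z)\eta(\tilde r)-\xi(z)\eta(r)\geq\xi(x)-\xi(x+L^ph).
\]
Because $\eta$ is bounded on $J$, it follows that $\eta(\tilde r)-\eta(r)\geq-L'|r-\tilde r|$ for a constant $L'$.
Exchanging $r$ and $\tilde r$ completes the proof.
\qed
\end{proof}

Now take $\xi(z)=z$.
If $\eta$ is differentiable at $r=y/z$, then
\[
\nabla F=\big(1,\ \eta'(r),\ \eta(r)-r\eta'(r)\big).
\]
Furthermore,
\begin{align}
(1,b,c)\in\mathcal{T}\iff c+bs\geq\eta_{\rm PS}(s)\ \text{ for all }s\in\mathbb{R}.\label{eq:line}
\end{align}
Outside the quadratic case, the values $s\leq0$ give $c\geq0$ and $b\leq0$, and the values $s>0$ then give the remaining inequality, as in Lemma~\ref{lem:cone}.
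In the quadratic case, both sides of \eqref{eq:line} mean $b^2\leq4c$.
The criterion now follows from Lemma~\ref{lem:lip} and Theorem~\ref{thm:main}.
The function $\eta_{\rm PS}$ is concave on $\mathbb{R}$, and $\eta_{\rm DP}$ is one of its tangent lines, so both satisfy the criterion.

The bound $D_{\rm PS}\leq D_\eta$ holds by definition.
For the upper bound, let $D_\eta$ be monotone, $r\geq0$, and $x>r^p$.
For large $n$, put $\lambda=1+(1-r)/n>0$.
Adding $n(\lambda^p,\lambda,1)\in\mathcal{H}$ to $(x,r,1)$ gives $(x+n\lambda^p,n+1,n+1)$.
Because $\eta(1)=-1$, Theorem~\ref{thm:main}(iv) yields
\[
\eta(r)\leq n(\lambda^p-1)-1.
\]
As $n\to\infty$, the right-hand side tends to $p(1-r)-1=\eta_{\rm DP}(r)$.

In the quadratic case, put $G(r)=\eta(r)+r^2\geq0$.
The inequality $(\eta')^2\leq4(\eta-r\eta')$ becomes $|G'|\leq2\sqrt{G}$.
Under the tangent condition, $\sqrt{G+\varepsilon}$ is therefore $1$-Lipschitz for every $\varepsilon>0$, and so is $q=\sqrt{G}$.
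Conversely, if $G=q^2$ with $q$ $1$-Lipschitz, then $G$ is locally Lipschitz and $|G'|\leq2|q|$ wherever $G'$ exists.
\qed

\section{Proof of Theorem \ref{thm:fdpd}}
The function $\varphi$ is locally Lipschitz on $(0,\infty)$ and differentiable outside a countable set.
Its right derivative $\varphi'_+$ is positive and right-continuous.
Because $\nabla F=(\varphi'(x),-p\varphi'(y),\gamma\varphi'(z))$, the condition $\nabla F\in\mathcal{T}$ reads
\begin{align}
\varphi'(y)^p\leq\varphi'(x)\,\varphi'(z)^\gamma.\label{eq:phi}
\end{align}
Put $\chi(t)=\log\varphi'_+(e^t)$ and $(x,y,z)=(e^{t_1},e^{t_2},e^{t_3})$, and consider the condition
\begin{align}
p\chi(t_2)\leq\chi(t_1)+\gamma\chi(t_3)\qquad\text{whenever }pt_2\leq t_1+\gamma t_3.\label{eq:chi}
\end{align}
If $\chi$ is nondecreasing and convex, then \eqref{eq:chi} holds.
This gives \eqref{eq:phi} on $C^\circ$, so $D_\varphi$ is monotone.

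Conversely, let $D_\varphi$ be monotone.
Then the inequality in \eqref{eq:chi} holds when $pt_2<t_1+\gamma t_3$ and the $t_i$ avoid a countable set.
Approximating each $t_i$ from the right gives \eqref{eq:chi} in full.
Taking $t_1=t_3$ shows that $\chi$ is nondecreasing.
Being right-continuous, it is then upper semicontinuous.

Suppose that $\chi$ exceeds its chord somewhere on a compact interval.
The difference between $\chi$ and the chord has a largest maximizer $t_2$, which is an interior point.
For small $\delta>0$, the choice $t_1=t_2+\gamma\delta$, $t_3=t_2-\delta$ contradicts \eqref{eq:chi}.
Thus $\chi$ is convex, and hence continuous.
It follows that $\varphi$ is continuously differentiable.
\qed

\section{Proof of Theorem \ref{thm:inter} and Remark \ref{rem:trunc}}
We begin with (b).
The score $\tau\circ S_\zeta$ gives
\[
F(x,y,z)=\tau(S_\zeta(y,z))+E(x),\qquad E(x)=-\tau(-x^\zeta).
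\]
Suppose that this divergence is monotone.
Because $E$ is increasing, we can fix $x>0$ at which it has a finite derivative.
Given $s>0$, choose $z$ with $S_\zeta(0,z)=s$.
By the subadditivity of $z\mapsto z^\zeta$,
\[
S_\zeta(\varepsilon,z+\varepsilon)\leq s+\gamma\varepsilon^\zeta-p\varepsilon^\zeta=s-\varepsilon^\zeta.
\]
Adding $(\varepsilon,\varepsilon,\varepsilon)\in\mathcal{H}$ to $(x,0,z)$, we obtain
\[
\tau(s)-\tau(s-\varepsilon^\zeta)\leq E(x+\varepsilon)-E(x)=O(\varepsilon),
\]
uniformly in $s>0$.
Take $\varepsilon=n^{-1/\zeta}$ and sum over $s=1+j/n$, $1\leq j\leq n$.
This gives $\tau(2)-\tau(1)=O(n^{1-1/\zeta})$, which tends to zero.
This contradicts the strict monotonicity of $\tau$.

In (a), the FDPD form has $\log\varphi'(e^t)=(\zeta-1)t+\mathrm{const}$, so Theorem~\ref{thm:fdpd} applies.
The H\"{o}lder form is monotone for $\zeta\in\{0,1\}$ by Theorem~\ref{thm:holder}, and it is not monotone for $0<\zeta<1$ by (b).
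For $\zeta>1$, the function $\eta_\zeta$ is not Lipschitz near its zero $(\gamma/p)^{1/\zeta}$, so it violates the tangent condition.

For (c), let the NB-DPD be monotone, and fix $z,h>0$.
For any $y>0$ and sufficiently large $x$,
\[
0\leq F(x,y,z+h)-F(x,y,z)=-py\big(\theta'(z+h)-\theta'(z)\big)+c_0,
\]
where $c_0$ does not depend on $x$ or $y$.
Letting $y\to\infty$ shows that $\theta'$ is nonincreasing.
For $x>z$, adding $(h,h,h)$ to $(x,z,z)$ gives
\[
\theta(x+h)-\theta(z+h)\geq\theta(x)-\theta(z).
\]
Hence $\theta'$ is also nondecreasing.
Thus $\theta$ is affine, and the divergence is a positive multiple of the DPD.
The converse follows from Theorem~\ref{thm:holder}.

For Remark~\ref{rem:trunc}, let $\eta=\min\{\eta_\zeta,0\}$, which is continuously differentiable on $(0,\infty)$, and put $A=pr^\zeta-\gamma$.
Where $A\leq0$, the tangent line is zero.
Where $A>0$, we have
\[
\eta'=-pr^{\zeta-1}A^{1/\zeta-1},\qquad\eta-r\eta'=\gamma A^{1/\zeta-1}.
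\]
The condition $(1,\eta',\eta-r\eta')\in\mathcal{T}$ then reduces to $A\leq r^{\zeta p}$, which is Bernoulli's inequality.
\qed

\section{Proof of Theorem \ref{thm:xi} and Remark \ref{rem:xi}}\label{app:xi}
By Lemma~\ref{lem:lip}, we may assume in both directions that $\eta$ is locally Lipschitz.
Then $F$ is locally Lipschitz on $C^\circ$.
Call $(x,y,z)\in C^\circ$ regular if $\xi$ is differentiable at $x,y,z$ and $\eta$ is differentiable at $r=\xi(y)/\xi(z)$.
Almost every point is regular, because $\xi$ is locally bi-Lipschitz.

Put $b=\eta'(r)$ and $c=\eta(r)-r\eta'(r)$.
At a regular point, $\nabla F=(\xi'(x),b\xi'(y),c\xi'(z))$.
This vector lies in $\mathcal{T}$ if and only if $b$ and $c$ have the signs required by $\mathcal{T}$ and
\begin{align}
(|b|/p)^p\leq(c/\gamma)^\gamma A,\qquad A=\frac{\xi'(x)\,\xi'(z)^\gamma}{\xi'(y)^p}.\label{eq:A}
\end{align}
Under the tangent condition, this is the inequality in \eqref{eq:xi}.
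It remains to show that monotonicity implies the tangent condition.
By \eqref{eq:line} and \eqref{eq:A}, it suffices to prove the following claim.

\emph{Claim.} If $\eta$ is differentiable at $r>0$, then the infimum of $A$ over the regular points with this value of $r$ is at most one.

Put $\psi(t)=\log\xi(e^t)$ and $k=\psi'_+$, so that $k$ is positive, finite, and nondecreasing.
Put $L=2p|\log r|+3$, and let $0<\varepsilon<1$.
There exists $t_0$ such that
\[
k\big(t_0+L/k(t_0)\big)\leq(1+\varepsilon)k(t_0).
\]
This follows from the argument of Borel's growth lemma \cite{Hayman}.
If no such $t_0$ existed, then $k$ would grow at least geometrically along the sequence $s_{n+1}=s_n+L/k(s_n)$.
That sequence would be bounded, contradicting the local boundedness of $k$.

Write $k_0=k(t_0)$ and $J=[t_0,t_0+L/k_0]$, so that $k_0\leq k\leq(1+\varepsilon)k_0$ on $J$.
Choose $t_3$ within $1/(2k_0)$ of the midpoint of $J$.
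Let $t_2$ solve $\psi(t_2)-\psi(t_3)=\log r$; it exists and satisfies $|t_2-t_3|\leq|\log r|/k_0$.
Choose $t_1$ such that
\[
\delta=t_1+\gamma t_3-pt_2\in(0,\varepsilon/k_0).
\]
Because $t_1=t_3+p(t_2-t_3)+\delta$, all three points lie in $J$.
The map $t_3\mapsto t_2$ is injective, so all three can be chosen to be points of differentiability of $\psi$.
Then $(e^{t_1},e^{t_2},e^{t_3})$ is regular.
We have $\xi'(e^{t_i})=e^{\psi(t_i)-t_i}k(t_i)$, and the oscillation of $\psi(t)-k_0t$ on $J$ is at most $\varepsilon L$.
Therefore,
\begin{align*}
\log A&=\psi(t_1)+\gamma\psi(t_3)-p\psi(t_2)-\delta+\log\frac{k(t_1)k(t_3)^\gamma}{k(t_2)^p}\\
&\leq k_0\delta+p\varepsilon L+p\log(1+\varepsilon)\leq(1+pL+p)\varepsilon.
\end{align*}
Letting $\varepsilon\to0$ proves the claim, and hence the criterion.

Let $D_{\eta,\xi}$ be monotone.
Theorem~\ref{thm:holder} now gives $\eta_{\rm PS}\leq\eta\leq\eta_{\rm DP}$, which is \eqref{eq:sandwich}.
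For $x>z$, we have $F(x,z,z)=\xi(x)-\xi(z)$.
Adding $(h,h,h)$ shows that the increments of $\xi$ are nondecreasing, so the continuous function $\xi$ is convex.
With $\Gamma_\eta$ replaced by one, \eqref{eq:xi} is the criterion \eqref{eq:phi} for the FDPD with $\varphi=\xi$.
The last two assertions of the theorem therefore follow from Theorem~\ref{thm:fdpd}.

For Remark~\ref{rem:xi}, take $\gamma=1$ and $\eta(r)=(r-1)^2/2-r^2$.
This function satisfies the tangent condition, and
\[
1/\Gamma_\eta(r)=1+\tanh^2\left(\tfrac12\log r\right).
\]
Let $\psi'=2+\varepsilon\kappa$, where $\kappa:\mathbb{R}\to[0,1]$ is smooth, nondecreasing, and nonconstant, and $\kappa'$ has compact support.
For small $\varepsilon>0$, the function $\chi(t)=\log\xi'(e^t)=\psi(t)-t+\log\psi'(t)$ is increasing.
It is not convex, because $\chi''=\varepsilon(\kappa'+\kappa''/2)+O(\varepsilon^2)$ and $(e^{2t}\kappa')'$ is negative somewhere.

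Because $\chi$ is increasing, it suffices to verify \eqref{eq:xi} for $t_1=t_2+h$ and $t_3=t_2-h$.
The function $\psi$ is convex, and $\log(\psi'/2)$ and its second derivative are uniformly $O(\varepsilon)$.
Hence, for a constant $c_1$,
\[
2\chi(t_2)-\chi(t_1)-\chi(t_3)\leq c_1\varepsilon\min\{h^2,1\}.
\]
On the other hand, $|\log r|\geq2|h|$, so $-\log\Gamma_\eta(r)\geq\log(1+\tanh^2h)$.
Thus \eqref{eq:xi} holds for small $\varepsilon$, and $D_{\eta,\xi}$ is monotone.
\qed

\section{Proof of Theorem \ref{thm:ab}}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main} for all $\alpha,\beta>0$ with $\alpha+\beta>1$.
The proofs of Theorems \ref{thm:holder}--\ref{thm:xi} in Appendices \ref{app:holder}--\ref{app:xi} use only the order condition in (iv), its gradient form, and the identity $p=1+\gamma$.
They make no other use of the bound $\gamma\leq1$, so they apply unchanged.
\qed

\end{document}
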